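# Competitive Event-Triggered Safety for Stable Linear Systems: the Cost of Underactuation and Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimum interevent time limits how fast a safe controller fires, but does not say whether its events were needed. We study the worst-case ratio between the number of events of a deterministic causal controller and the least number that maintains safety when the disturbance is known in advance. We consider Hurwitz linear systems with bounded disturbances, unconstrained inputs, and a compact safe set $\{h\ge0\}$ with the strong input-to-state safe barrier property. The causal controller may use the enlarged set $\{h\ge-b\}$. For concave $h$ we achieve the ratio $O(\log^2(1/b))$, and we show that this order is optimal for an underactuated system on the unit ball. For fully actuated systems in dimension $n\ge2$, with $h$ of class $C^2$ and $\{h>0\}$ connected, we achieve $O(b^{-(n-1)/2}\log(1/b))$, and a spherical obstacle shows that the exponent is optimal. Both controllers have a minimum interevent time of order $b$. In a planar counterexample, no larger order is compatible with a finite ratio.

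## I. Introduction

Event-triggered control is meant to update an actuator only when the control objective calls for it [2]. The usual guarantee, a minimum interevent time (MIET), is one that periodic sampling also provides. In this paper we ask for a guarantee that reflects the original aim: how many more events must a safe controller use than were necessary in hindsight?

Taylor, Ong, Cortés and Ames [1] designed safe trigger laws from Input-to-State Safe Barrier Functions (ISSf-BFs) [3]. They observed that motion tangent to the boundary of the safe set can destroy the MIET, and they restored it through a *strong ISSf barrier property*. They also showed that this property can be obtained by enlarging $\{h\ge0\}$ to $\{h\ge-b\}$. Later work avoided the enlargement by adjusting the feedback [4], reduced the margins needed under periodic sampling [5], and skipped control steps safely [6]. Event rates have been computed for given triggers [7] and compared with periodic sampling [8]. These results do not compare a controller with the best schedule for the disturbance that actually occurs. The counterexample of [1] suggests that the gap can be large: its events become ever more frequent, although the input $u\equiv0$ is safe forever.

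Comparison with hindsight is the subject of competitive analysis [9]. The closest result we know is the online tracking algorithm of Yi and Zhang [10]. It keeps a transmitted value close to a signal, using logarithmically more messages than necessary. We borrow its division of time into phases and its use of centroid cuts (see also [11]). In online tracking, the transmitted value can jump and the constraints are convex. In safety-critical control, the state must be steered to each new value without leaving the safe set, and that set may contain obstacles.

The main contribution of this paper is to determine what these two features cost, for Hurwitz linear systems with the strong ISSf barrier property and deterministic controllers. With a concave barrier function, the worst-case ratio has order exactly $\log^2(1/b)$ (Theorems 2 and 3). With full actuation, a $C^2$ barrier function and a connected safe set in dimension $n\ge2$, it has order $b^{-(n-1)/2}$ up to one logarithm (Theorems 4 and 5). Moreover, a finite ratio can force the MIET down to order $b$, even though the strong property offers a MIET independent of $b$ (Theorem 1). The upper bounds hold for every system in the respective class, and the lower bounds for explicit systems.

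## II. Event-Triggered Safety

In this section we recall the barrier condition of [1]. We add a disturbance to the model, since otherwise the best schedule could be computed ahead of time. Consider

$$\dot x=Ax+Bu+w,\tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $A$ is Hurwitz, $B\neq0$, and $w$ is measurable with values in a compact set $W$. The input is held between *events* $0=t_0<t_1<\cdots$, so that $u(t)=u_j$ on $[t_j,t_{j+1})$. Bounded intervals contain finitely many events, and a last input is held forever. For a continuously differentiable $h:\mathbb R^n\to\mathbb R$, define

$$\mathcal C_b=\{x: h(x)\ge-b\}.$$

The *safe set* $\mathcal C=\mathcal C_0$ is assumed nonempty.

**Definition 1** (*Strong ISSf Barrier Property*, after [1]). The function $h$ has the strong ISSf barrier property if there are $a_0,d>0$, a continuous feedback $k$, and functions $\alpha\in\mathcal K_{\infty,e}$ and $\iota\in\mathcal K_\infty$ such that $\mathcal C_{a_0}$ is compact and

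$$\nabla h(x)\cdot\big(Ax+Bk(x+e)+w\big)\ge-\alpha(h(x))+d-\iota(\|e\|)\tag{2}$$

for all $x\in\mathcal C_{a_0}$, $e\in\mathbb R^n$ and $w\in W$.

We assume this property throughout.

*Notation:* The classes $\mathcal K_\infty$ and $\mathcal K_{\infty,e}$ consist of the increasing homeomorphisms of $[0,\infty)$ and of $\mathbb R$ that fix $0$. Norms are Euclidean, $\mathbb C$ is identified with $\mathbb R^2$, and $L=\log(1/b)$. Unsubscripted positive constants $c,K$ may change from line to line. All constants, and the meaning of "small $b$", depend only on $A,B,W,h$ and the data in Definition 1.

The trigger law of [1] resamples $k$ when the error $e=x(t_j)-x(t)$ reaches a threshold derived from (2). We use the following periodic version of its guarantee.

**Lemma 1** (Recovery). *There are $a\in(0,a_0)$ and $\tau,\gamma>0$ such that, if $x(t_j)\in\mathcal C_a$ and $k(x(t_j))$ is held, then*

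$$h(x(t_j+s))\ge\min\{a,\;h(x(t_j))+\gamma s\},\qquad 0\le s\le\tau.$$

*Moreover, $\|\nabla h\|\ge g_0>0$ on $\{|h|\le a\}$.*

*Proof.* Choose $a<a_0$ with $\alpha(a)\le d/3$. By compactness, these trajectories have speed at most some $F$ for $s\le1$. Choose $\tau\le1$ so that $\iota(F\tau)\le d/3$ and the closed $F\tau$-neighborhood of $\mathcal C_a$ lies in $\mathcal C_{a_0}$. Then (2) gives $\dot h\ge\gamma:=d/3$ whenever $h\le a$. Taking $e=0$ in (2) shows that $\nabla h\ne0$ on the compact set $\{|h|\le a\}$. ∎

Holding $k(x(t_j))$ for time $\tau$ is called a *recovery step*. For $0\le b\le a$, recovery steps keep the state in $\mathcal C_b$, and $O(1)$ of them bring it into $\{h\ge a\}$.

## III. Towards Efficient Safety: from Interevent Times to Event Counts

In this section we define the comparison with hindsight, show why it requires an enlarged safe set, and reduce controller design to two subproblems.

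**Definition 2** (*$b$-Safe Controller*). A *controller* deterministically assigns events and inputs to each $x(0)\in\mathcal C$ and each disturbance. It must be causal: for the same initial state, disturbances that agree on $[0,t)$ yield the same events and inputs on $[0,t]$. It is *$b$-safe* if all its trajectories remain in $\mathcal C_b$.

**Definition 3** (*Competitive Ratio*). Let $N(T)$ be the number of events of a controller in $[0,T]$. For the same $x(0)$ and $w$, let $N^\star(T)$ be the least number of events of any piecewise constant input that keeps $x\in\mathcal C$ on $[0,T]$. The *competitive ratio* of the controller is

$$\sup_{x(0),\,w,\,T}\;N(T)/N^\star(T).$$

Its infimum over $b$-safe controllers is denoted $\mathcal R(b)$.

Both counts include $t_0$, and $N^\star(T)$ is finite by Lemma 1. Our lower bounds allow the controller arbitrary memory, arbitrarily large inputs and arbitrarily short interevent times.

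### A. Counterexample

Consider the planar system

$$\dot x=-x+u+w,\qquad x,u\in\mathbb C,\quad |w|\le2,\quad h(x)=1-|x|^2.\tag{3}$$

With $k(x)=-4x$ and $|x|\le2$, the left side of (2) is at least

$$10|x|^2-4|x|-16|e|\ge-h(x)+\tfrac12-16|e|,$$

so the strong property holds. For $x(0)=1$ and $w^\circ(t)=(1+\mathrm i)\mathrm e^{\mathrm it}$, the input $u\equiv0$ gives $x(t)=\mathrm e^{\mathrm it}$. Hence $N^\star\equiv1$ along $w^\circ$. The next lemma will show that any long hold must nearly reproduce this trajectory.

**Lemma 2** (One-Sided Bounds). *Let $p\mapsto f_p$ be a linear map from a finite-dimensional normed space to continuous real functions on $[0,\infty)$. Suppose that $f_p$ takes a negative value whenever $p\ne0$. Then there are $P\in2\pi\mathbb N$ and $K$ such that, for $s\ge0$, the bound $f_p\ge-s$ on $[0,P]$ implies $\|p\|\le Ks$.*

*Proof.* The open sets $\{p:\min_{[0,2\pi j]}f_p<-1/j\}$ increase with $j$ and cover the unit sphere. By compactness, one of them contains it. The claim follows by scaling. ∎

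**Theorem 1** (Finite Ratios Force Short Interevent Times). *For system (3) there are $P,K$ such that, for small $b\ge0$, every $b$-safe controller has one of the following properties:*

1. *along $w^\circ$, $N(T)\ge T/P$ for all $T$;*
2. *along some disturbance, an interevent time is at most $Kb$.*

*In particular, $\mathcal R(0)=\infty$, and a controller with a finite ratio has MIET at most $Kb$.*

*Proof.* If 1) fails, some input $u_j$ is held on $[t_j,t_j+P]$ along $w^\circ$. With $s=t-t_j$, the state on this interval is

$$x(t)=\mathrm e^{\mathrm it}+\mathrm e^{\mathrm it_j}(p_1+p_2\mathrm e^{-s}),\qquad u_j=\mathrm e^{\mathrm it_j}p_1,$$

for some $p\in\mathbb C^2$. Since $|x|\le1+b$, we have

$$f_p(s):=-\operatorname{Re}\big(\mathrm e^{-\mathrm is}(p_1+p_2\mathrm e^{-s})\big)\ge-b,\qquad 0\le s\le P.$$

For $p\neq0$ the function $f_p$ changes sign on $[0,\infty)$, so Lemma 2 gives $|p_1|+|p_2|\le K_1b$.

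Now replace the disturbance after $t_j$ by the constant $2\mathrm e^{\mathrm it_j}$. By causality, $t_j$ and $u_j$ are unchanged. Until the next event, and for $s\le1$,

$$|x(t)|=|2-\mathrm e^{-s}+p_1+p_2\mathrm e^{-s}|\ge1+s/2-K_1b.$$

Safety forces an event within time $2(K_1+1)b$. For $b=0$ this is impossible, so 1) holds. ∎

Thus every trigger law that keeps $\mathcal C$ itself safe, including that of [1], fires at a positive rate on a run where one event suffices.

### B. Searches and Transfers

From the measured state, the controller can compute

$$z(t)=\int_0^t\mathrm e^{A(t-s)}w(s)\,ds=x(t)-\mathrm e^{At}x(0)-\int_0^t\mathrm e^{A(t-s)}Bu(s)\,ds.$$

This signal is bounded and Lipschitz, uniformly in $w$. Let $E$ be the range of $A^{-1}B$, and choose a linear map $v$ with $Ay+Bv(y)=0$ on $E$. Then $z+y$ solves (1) with the constant input $v(y)$.

Let $R$ bound $\|x-z(t)\|$ over all $x\in\mathcal C$, $t$ and $w$, and put $\Omega=\{y\in E:\|y\|\le3R\}$. A *candidate* is a point $y\in E$ with $\|y\|\le3R+1$. Below, $h$ is evaluated only in a fixed ball, where it is Lipschitz.

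**Definition 4** (*Search Rule*). A search rule proposes candidates $y_1,y_2,\dots$, each depending on the earlier answers. An *answer* to $y_j$ is a possible value $z_j$ of $z$ with $h(z_j+y_j)\le-b/2$. A point $y\in\Omega$ is *consistent* if $h(z_j+y)\ge-b/4$ for all answers so far. The rule has *length $Q$* if it always stops within $Q$ answers, with no consistent point remaining.

**Definition 5** (*Transfer*). A transfer of *length $M$* to a candidate $y$ is a causal sequence of at most $M$ events, separated by at least a constant $\tau_0>0$, whose last input is $v(y)$. From any starting state in $\mathcal C_b$, it must keep $x\in\mathcal C_b$ for as long as $h(z+y)\ge-3b/4$ has held since its start.

**Lemma 3** (Reduction). *Let $b>0$ be small. Given a search rule of length $Q$ and transfers of length $M$ to all candidates, there is a $b$-safe controller with MIET at least $cb$ and ratio at most $KL+QM$.*

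*Proof.* First suppose that a constant input $u^\star$ keeps a solution $x^\star$ in $\mathcal C$ on $[T_0,T_1]$. With $y=-A^{-1}Bu^\star$,

$$x^\star(t)-z(t)-y=\mathrm e^{A(t-T_0)}\big(x^\star(T_0)-z(T_0)-y\big).$$

If the interval contains a time at which the exponential has norm at most $1/2$, then $\|y\|\le R+(R+\|y\|)/2$, so $y\in\Omega$. By exponential decay, there is $K_0$ such that $T_1\ge T_0+K_0L$ implies

$$y\in\Omega,\qquad h(z(t)+y)\ge-b/4\quad\text{on }[T_0+K_0L,\,T_1].\tag{4}$$

The controller works in phases. A phase starts with $\lceil K_0L/\tau\rceil$ recovery steps and then runs the search rule afresh. For each proposal $y$, the controller executes the transfer to $y$. At the first time $t_f$ with $h(z(t_f)+y)\le-b/2$, it records the answer $z(t_f)$. An immediate answer costs no event. If no answer comes, $v(y)$ is held forever. When the search stops, a new phase starts.

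It remains to specify when a transfer is abandoned. Choose $c_0$ so that $h(z(t)+y)$ changes by at most $b/4$ in time $c_0b$, and take $b$ so small that $c_0b\le\min\{\tau,\tau_0\}$. The transfer is abandoned at time $\max\{t_f,\,t_j+c_0b\}$, where $t_j$ is its last event before $t_f$. This is no later than its next scheduled event, and $h(z+y)\ge-3b/4$ until then. Hence the controller is $b$-safe with MIET at least $c_0b$.

Each phase has at most $KL+QM$ events. If a phase starts at $T_0$ and ends at $T_1\le T$, an optimal input for $[0,T]$ has an event in $(T_0,T_1]$. Otherwise, (4) would supply a point consistent with all answers of that phase. Counting also the event at $0$, at most $N^\star(T)$ phases start in $[0,T]$. ∎

## IV. Convex Safe Sets

In this section we determine the worst-case order of $\mathcal R(b)$ for concave barrier functions.

**Theorem 2** (Competitive Controller for Convex Safe Sets). *Suppose that:*

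1. *$A$ is Hurwitz and $h$ has the strong ISSf barrier property;*
2. *$h$ is concave.*

*Then, for small $b>0$, there is a $b$-safe controller with MIET at least $cb$ and competitive ratio at most $K\log^2(1/b)$.*

Controllability is not required. The search uses Grünbaum's theorem [12]: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/\mathrm e$ of its volume. The transfer shrinks a copy of $\mathcal C$ around the moving point $z+y$. Rescaling an invariant set around a target is a familiar device in constrained tracking [13].

*Proof.* By Lemma 3, it suffices to obtain $Q=O(L)$ and $M=O(L)$.

*Search.* Let $V_0$ be the ball of all candidates. Propose the centroid $y_j$ of $V_{j-1}$, and set

$$V_j=\{y\in V_{j-1}:\nabla h(z_j+y_j)\cdot(y-y_j)\ge0\}.$$

If the gradient is orthogonal to $E$, concavity shows that no consistent point remains, and we stop. Otherwise the volume in $E$ is multiplied by at most $1-1/\mathrm e$.

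If $y$ is consistent, every $y'\in E$ within distance $cb$ of $y$ satisfies $h(z_j+y')>-b/2\ge h(z_j+y_j)$ for all answers. By concavity, these points are never removed. Thus $V_j$ has volume at least $cb^{\dim E}$ while a consistent point exists, which gives $Q=O(L)$.

*Transfer.* Write $\xi=z+y$. Use $O(1)$ recovery steps to reach $h(x)\ge a$. Set $\varepsilon=1$ and define the auxiliary state $\chi$ by

$$x=(1-\varepsilon)\xi+\varepsilon\chi.$$

Every $\tau$ time units, replace $\varepsilon$ by $\varepsilon/(1+\eta)$, which replaces $\chi$ by $\chi+\eta(\chi-\xi)$. With these new values, hold

$$u=(1-\varepsilon)v(y)+\varepsilon k(\chi(t_j)).$$

By linearity, between events $\chi$ solves (1) with the same disturbance and the input $k(\chi(t_j))$.

Choose the constant $\eta>0$ so small that, from $h(\chi)\ge a$, the replacement leaves $h(\chi)\ge a-\min\{a,\gamma\tau\}$. By Lemma 1 and induction, $h(\chi)\ge0$ during each step and $h(\chi)\ge a$ at its end. Concavity gives $h(x)\ge(1-\varepsilon)h(\xi)\ge-3b/4$.

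For any fixed $c$, we have $\|x-\xi\|\le cb$ after $O(L)$ steps. Now hold $v(y)$, so that $x-\xi$ evolves by the bounded semigroup $\mathrm e^{At}$. If $c$ is small enough, then $h(x)\ge h(\xi)-b/4\ge-b$ from this time on. ∎

The search and the transfer each contribute one logarithm. The next result shows that no controller can avoid their product.

**Theorem 3** (The Squared Logarithm is Necessary). *There is a Hurwitz system (1) with $n=7$ and $m=3$, for which $h(x)=1-\|x\|^2$ has the strong ISSf barrier property, such that $\mathcal R(b)\ge c\log^2(1/b)$ for small $b>0$.*

In the proof, the disturbance slides a trajectory along the boundary and reveals a safe constant input one ternary digit at a time. Reacting to a digit excites an oscillator, and the rotating boundary normal prevents the controller from damping it faster than exponentially. We certify this with an adjoint variable that no input affects directly. The slowing of steering by one-sided state constraints is studied in another setting in [14].

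*Proof.* **Step 1: the system.** Let $\kappa=1/4$, $x=(x_1,x_2,q)\in\mathbb C\times\mathbb C\times\mathbb R^3$ and $u=(u_1,u_2)\in\mathbb C\times\mathbb R$. The undisturbed dynamics are

$$\begin{aligned}
\dot x_1&=(-1+\mathrm i)x_1+\kappa x_2, & \dot q_1&=-q_1+\kappa q_2,\\
\dot x_2&=-\kappa x_1-x_2+u_1, & \dot q_2&=-q_2+\kappa q_3,\\
&& \dot q_3&=-q_3+u_2.
\end{aligned}\tag{5}$$

Here $x\cdot Ax\le-\frac34\|x\|^2$, so $A$ is Hurwitz. Let $W$ consist of the vectors whose $(x_2,q_3)$ part has norm at most $2$ and whose remaining part has norm at most $1/2$. For $k(x)=-8B^\top x$ and $\|x\|\le2$, the left side of (2) is at least

$$\tfrac32\|x\|^2-\|x\|+16\|B^\top x\|^2-4\|B^\top x\|-32\|e\|\ge-h(x)+\tfrac14-32\|e\|.$$

Thus the strong property holds. The vector $\ell=(0,0,\kappa^2,\kappa,1)$ is the equilibrium of (5) for $u=(0,1)$, and $\|\ell\|<2$.

**Step 2: an identity valid for all inputs.** Let $\varphi(t)=\mu(1-t^2)^2$ on $[0,1]$ and $\varphi(t)=0$ for $t\ge1$, with a constant $\mu>0$ fixed below. For $\sigma\in\{-1,0,1\}$ and a solution $\delta=(\delta_1,\delta_2,\delta_{q_1},\delta_{q_2},\delta_{q_3})$ of (5) under any input, define

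$$\Lambda(t)=\operatorname{Re}\big(\mathrm e^{(1-\mathrm i)t}\delta_1\big)+\sigma\varphi(t)\big((1+t)\delta_{q_1}-\kappa t\,\delta_{q_2}\big).$$

Differentiation gives

$$\dot\Lambda=G_\sigma\cdot\delta,\qquad G_\sigma(t)=\big(0,\;\kappa\mathrm e^{(1+\mathrm i)t},\;\sigma g(t)\big),\tag{6}$$

where

$$g(t)=\varphi'(t)\,(1+t,\,-\kappa t,\,0)-t\varphi(t)\,(1,\,-2\kappa,\,\kappa^2).$$

Put $\nu_\sigma=G_\sigma/\|G_\sigma\|$. The function $g$ vanishes at $t=0$ and for $t\ge1$, so at those times $\nu_\sigma=\nu_0=(0,\mathrm e^{\mathrm it},0)$. Also $G_\sigma\cdot\ell=\sigma\kappa^2\varphi'$ and $\varphi'\le0$, whence

$$\nu_0\cdot\ell=0,\qquad\sigma\,\nu_\sigma\cdot\ell\le0.\tag{7}$$

**Step 3: the disturbances.** Let $\rho=\sqrt{1-b}$. For a threshold $\vartheta$ with $|\vartheta|\le\sqrt b/2$, consider

$$z=-(\rho+\vartheta\,\nu_\sigma\cdot\ell)\,\nu_\sigma,\qquad w=\dot z-Az.\tag{8}$$

For $\sigma=0$ we get $w=(\kappa\rho\mathrm e^{\mathrm it},-(1+\mathrm i)\rho\mathrm e^{\mathrm it},0)$, which lies at depth at least $1/4$ inside $W$. For $\sigma=\pm1$, the disturbance differs from this by $O(\mu)$, uniformly in $t$, $b$ and $\vartheta$. Fix $\mu$ so that always $w\in W$ and $\|G_\sigma(t)\|\le\mathrm e^t$.

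We record two properties of (8). First,

$$|\theta|\le\sqrt b/2\ \text{ and }\ \sigma(\theta-\vartheta)\le0\quad\Longrightarrow\quad z+\theta\ell\in\mathcal C.\tag{9}$$

Indeed, the component of $z+\theta\ell$ along $-\nu_\sigma$ is $\rho-(\theta-\vartheta)\nu_\sigma\cdot\ell$. By (7), it lies in $[0,\rho]$ for small $b$. The orthogonal component has squared norm at most $\|\theta\ell\|^2\le b$.

Second, let $x$ be a trajectory in $\mathcal C_b$ under this disturbance. Then $\delta=x-z-\vartheta\ell$ solves (5) with input $u-(0,\vartheta)$, and

$$\nu_\sigma\cdot\delta=\nu_\sigma\cdot x+\rho\ge\sqrt{1-b}-\sqrt{1+b}\ge-2b.\tag{10}$$

The components $\delta_1,\delta_2$ are those of $x-z$.

**Step 4: a long hold requires a small oscillation.** We apply Lemma 2 to $p=(\delta_1(0),\delta_2(0),u_1)$ and $f_p(t)=\operatorname{Re}(\mathrm e^{-\mathrm it}\delta_2(t))$, with $u_1$ constant. The $(x_1,x_2)$ block has eigenvalues $-1+\mathrm i\omega_\pm$, where $\omega_\pm$ solve $\omega^2-\omega-\kappa^2=0$. Since $\omega_++\omega_-=1$,

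$$\mathrm e^{-\mathrm it}\delta_2=\beta_0\mathrm e^{-\mathrm it}+\mathrm e^{-t}\big(\beta_+\mathrm e^{-\mathrm i\omega_-t}+\beta_-\mathrm e^{-\mathrm i\omega_+t}\big)$$

for some complex $\beta_0,\beta_\pm$.

Suppose $f_p\ge0$ on $[0,\infty)$. Letting $t\to\infty$ shows that $\beta_0=0$. Then $\mathrm e^tf_p$ is bounded and nonnegative with mean zero, so its mean square is zero. As $|\omega_+|$ and $|\omega_-|$ are distinct and nonzero, $\beta_\pm=0$. Hence $\delta_2\equiv0$. By (5), $\delta_1=u_1/\kappa$ is constant and therefore zero, so $p=0$.

Lemma 2 and (10) now provide $P\in2\pi\mathbb N$ and $K_2$ with the following property. If $\sigma=0$ and a $b$-safe controller has no event in $(0,P)$, then

$$|\delta_1(P)|\le K_2b.\tag{11}$$

**Step 5: the adversary.** Fix a $b$-safe controller, let $x(0)=0$, and divide time into windows of length $P$. In the first window use $z=-(t/P)\rho\nu_0$. Its disturbance lies in $W$ because $\sqrt2+1/P<2$.

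Each later window uses (8), with time measured from the start of that window. The pieces of $z$ join continuously. Call such a window *plain* if $\sigma=0$ and a *cut* otherwise. A plain window is *quiet* if its interior contains no event.

The adversary maintains an interval $I=[\theta_0-3D,\theta_0+3D]$, starting from $\theta_0=0$ and $D=\sqrt b/6$. It uses a cut exactly when the preceding window was quiet and $D\ge b^{3/4}$. At the start of a cut, it observes $q_1$ and chooses

$$\sigma\in\{\pm1\}\ \text{ with }\ \sigma(q_1-\kappa^2\theta_0)\ge0,\qquad\vartheta=\theta_0-\sigma D.$$

It then replaces $I$ by its outer third $\{\theta\in I:\sigma(\theta-\vartheta)\le0\}$. By causality, this procedure defines a single disturbance.

Take $\theta$ in the final interval. By (9) and a direct check in the first window, $z+\theta\ell$ stays in $\mathcal C$ forever. It is a trajectory of the constant input $(0,\theta)$. The $q$ block is controllable with a single real eigenvalue, so it remains controllable under sampling. Three constant inputs of size $O(\sqrt b)$ therefore steer $x-z$ from $0$ to $\theta\ell$ during $[0,1]$. This is safe because $\|z\|\le1/P$ there. Hence $N^\star(T)\le4$ for all $T$.

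**Step 6: counting events.** Consider a cut, and let $D$ denote its value before the replacement. Let local time $t$ run on through the plain windows that follow. Formula (8), with the same $\sigma$ and $\vartheta$, remains valid there. The preceding window was quiet, so (11) and the choice of $\sigma$ give

$$\Lambda(0)=\operatorname{Re}\delta_1(0)+\sigma\mu\big(q_1(0)-\kappa^2\vartheta\big)\ge\mu\kappa^2D-K_2b.$$

By (6) and (10), $\dot\Lambda\ge-2b\mathrm e^t$. Consequently, for $t\ge1$ and until the next cut,

$$\mathrm e^t|\delta_1(t)|\ge\Lambda(t)\ge\mu\kappa^2D-K_2b-2b\mathrm e^t.$$

If the next quiet window ends at local time $t$, then (11) yields

$$(2K_2+2)\,b\,\mathrm e^t\ge\mu\kappa^2b^{3/4},$$

so $t\ge L/4-K$. Each cut is therefore followed by at least $cL$ consecutive plain windows that contain events.

If there are only finitely many quiet windows, then $N(T)\to\infty$. Otherwise the adversary continues until $D<b^{3/4}$, which takes at least $L/(4\log3)-K$ cuts. In both cases $N(T)\ge cL^2$ for large $T$, while $N^\star(T)\le4$. ∎

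## V. Safe Sets with Obstacles

In this section we drop concavity and assume full actuation. Transfers then become cheap, while the search becomes polynomially long.

**Theorem 4** (Competitive Controller with Obstacles). *Suppose that:*

1. *$A$ is Hurwitz and $h$ has the strong ISSf barrier property;*
2. *$B$ has rank $n\ge2$;*
3. *$h$ is of class $C^2$ and $\{h>0\}$ is connected.*

*Then, for small $b>0$, there is a $b$-safe controller with MIET at least $cb$ and competitive ratio at most $Kb^{-(n-1)/2}\log(1/b)$.*

The exponent is the one known from polytope approximation [16]: up to an error $b$, a curved boundary is flat on cells of diameter $\sqrt b$. The main step is to confine the search to $O(b^{-(n-1)/2})$ such cells.

*Proof.* We again use Lemma 3, now with $E=\mathbb R^n$.

*Transfer.* By Lemma 1 and uniform continuity of $\nabla h$, there are constants $\lambda,\lambda',c_1>0$ such that

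$$h(x'+\theta p)\ge\min\{a/2,\;h(x')+c_1\theta\},\qquad0\le\theta\le1,\tag{12}$$

whenever $x\in\mathcal C_a$, $\|x'-x\|\le\lambda'$ and $\|p-\lambda\nabla h(x)\|\le\lambda'$. To see this, take $\lambda$ small and $\lambda'$ much smaller. If $h(x)\le a$, the derivative in $\theta$ is at least $\lambda g_0^2/2$. If $h(x)>a$, the segment stays in $\{h\ge a/2\}$.

Let $\xi=z+y$, and let $x^0,\xi^0\in\mathcal C_b$ be the starting values of $x,\xi$. For small $b$, (12) places $x^0+\lambda\nabla h(x^0)$ and $\xi^0+\lambda\nabla h(\xi^0)$ in a fixed compact subset of $\{h>0\}$. Cover this subset by finitely many balls with closures in $\{h>0\}$, and join their centers by fixed polygons in $\{h>0\}$. The two points are then joined by a polygon with $O(1)$ edges that stays a fixed distance inside $\mathcal C$. Add a first edge from $x^0$ and a last edge to $\xi^0$.

Since $B$ has rank $n$, one constant input moves $\delta=x-\xi$ between any two given points $\delta',\delta''$ of a bounded set in a short time $\tau_0$. Along this motion $\ddot\delta=A\dot\delta=O(1/\tau_0)$. At elapsed time $\theta\tau_0$ we therefore have

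$$\delta=(1-\theta)\delta'+\theta\delta''+O\big(\tau_0\theta(1-\theta)\big).$$

Move $\xi^0+\delta$ through the vertices of the polygon in this way, and then hold $v(y)$, so that $x=\xi$ afterwards. The state follows the polygon up to $O(\tau_0)$, which is safe on the middle edges if the constant $\tau_0$ is small. On the first and last edges, respectively,

$$x=x^0+\theta\big(\lambda\nabla h(x^0)+O(\tau_0)\big),\qquad x=\xi+(1-\theta)\big(\lambda\nabla h(\xi^0)+O(\tau_0)\big).$$

Since $\xi=\xi^0+O(\tau_0)$, inequality (12) gives safety on these edges too. Thus $M=O(1)$.

*Each answer excludes a ball.* There is a constant $r>0$ such that every point $p=z_j+y_j$ with $h(p)\le-b/2$ lies in a closed ball of radius $r$ on which $h\le-b/2$. If $h(p)\le-a$, center the ball at $p$. Otherwise center it at $p-r\nabla h(p)/\|\nabla h(p)\|$. For $p'$ in this ball and $r$ small, Taylor's formula gives

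$$h(p')\le h(p)-\frac{g_0}{2r}\|p'-p\|^2+K\|p'-p\|^2\le h(p).$$

Translate the center by $-z_j$. As $h$ is Lipschitz, we obtain a point $o_j$ such that, with $\Delta=c_2b$ for a constant $c_2>0$,

$$\|y_j-o_j\|\le r,\qquad\|y-o_j\|\ge r+3\Delta\quad\text{for all consistent }y.\tag{13}$$

Let $D_j$ be the distance to $\{o_1,\dots,o_j\}$. Kneser's inequality [15] gives

$$\operatorname{vol}\{D_j\le ts\}\le t^n\operatorname{vol}\{D_j\le s\},\qquad t\ge1,$$

as one sees by contracting each Voronoi cell towards its center. All $o_j$ lie in a fixed ball. It follows that, uniformly in $j$ and for $s$ in any fixed bounded range,

$$\operatorname{vol}\{|D_j-r|\le s\}\le Ks.\tag{14}$$

*Coarse search.* Choose any $y_1\in\Omega$. For $j\ge2$, propose a maximizer $y_j$ of $D_{j-1}$ on $\Omega$, as long as the excess $s_j=D_{j-1}(y_j)-r$ is larger than $\sqrt b$. The excesses are bounded and nonincreasing.

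Consider the indices with $s_j\in(s,2s]$, and let $l$ be the first. For two such indices $j<j'$, (13) gives

$$\|y_{j'}-y_j\|\ge\|y_{j'}-o_j\|-r>s.$$

Each of these proposals also satisfies $r<D_{l-1}(y_j)\le r+2s$. The balls of radius $s/2$ around them are thus disjoint and lie in $\{|D_{l-1}-r|\le3s\}$. By (14), there are at most $Ks^{1-n}$ of them. Summing over $s=\sqrt b,2\sqrt b,4\sqrt b,\dots$ bounds this stage by $Kb^{-(n-1)/2}$ proposals.

*Fine search.* If the coarse search ends after $J$ answers, all consistent points lie in $\Omega\cap\{r\le D_J\le r+\sqrt b\}$. Take a grid of cubes of diameter $\sqrt{r\Delta}$. By (14), at most $Kb^{-(n-1)/2}$ cubes meet this set.

Treat these cubes in turn. Propose the centroid $y_j$ of the remaining convex part of the cube, and discard its points with $(y-y_j)\cdot(o_j-y_j)\ge0$. A discarded point satisfies

$$\|y-o_j\|^2\le\|y-y_j\|^2+\|y_j-o_j\|^2\le r\Delta+r^2\le(r+\Delta)^2.$$

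By (13), no point within $\Delta$ of a consistent point is discarded. A cube containing a consistent point therefore retains volume at least $c\Delta^n$. By Grünbaum's theorem, $O(L)$ answers rule this out. Hence $Q=O(b^{-(n-1)/2}L)$. ∎

The transfer above uses only that $h$ is $C^1$. Combining it with the search of Theorem 2 shows that underactuation is essential in Theorem 3.

**Corollary 1** (Full Actuation Removes One Logarithm). *Under the assumptions of Theorem 2, if $B$ has rank $n$, then $\mathcal R(b)=O(\log(1/b))$.*

A single round obstacle already forces the exponent in Theorem 4.

**Theorem 5** (Spherical Obstacle). *Let $n\ge2$, $\dot x=-x+u+w$ with $\|w\|\le4$, and $h(x)=(\|x\|^2-1)(9-\|x\|^2)$. The assumptions of Theorem 4 hold, and $\mathcal R(b)\ge cb^{-(n-1)/2}$ for small $b>0$.*

*Proof.* Take $a_0=1$ and $k=\mu\nabla h$. For $e=0$, the left side of (2) is at least $\mu\|\nabla h\|^2-K\|\nabla h\|$. For large $\mu$, this is at least $2$ where $|h|\le1$, and at least $-1/2$ elsewhere in $\mathcal C_1$. Since $\nabla h$ is cubic, (2) holds with $\alpha(s)=s$, $d=1/2$ and $\iota(s)=K(s+s^3)$. Moreover,

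$$\mathcal C=\{1\le\|x\|\le3\},\qquad\mathcal C_b\subset\{1-b\le\|x\|\le3+b\}.$$

Fix a $b$-safe controller and a unit vector $p$. Let $x(0)=2p$ and write $x=\zeta+y$, where $\dot\zeta=-\zeta+w$, $\dot y=-y+u$ and $y(0)=0$. The disturbance can move $\zeta$ along any path of speed at most $1$ in the ball of radius $3$.

The adversary keeps $\zeta=2p$ on $[0,1]$ and then plays $J$ rounds, each starting at $\zeta=2p$. Let $u$ be the input held at the start of a round.

- If $\|u\|<1-b$, it moves $\zeta$ straight to $0$.
- Otherwise, with $\hat u=u/\|u\|$, it moves $\zeta$ along the sphere of radius $2$ to $2\hat u$, and then radially to $(2+3b)\hat u$.

It waits there until an event has occurred after the start of the round, and then retraces its path. The wait is finite, since otherwise $x\to\zeta+u\notin\mathcal C_b$. The controller thus uses at least $J$ events.

Let $y^\star$ be a unit vector with $y^\star\cdot p\ge0$. Then $\zeta+y^\star\in\mathcal C$ whenever $\zeta$ is on the segment $[0,2p]$ or on the sphere of radius $2$. On a radial piece $\zeta=s\hat u$ with $2\le s\le2+3b$, we have

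$$1\le\|s\hat u+y^\star\|^2=(s+1)^2-s\|\hat u-y^\star\|^2.$$

This is at most $9$ if $\|\hat u-y^\star\|\ge4\sqrt b$. Each round therefore excludes at most a cap of area $O(b^{(n-1)/2})$ from the hemisphere. For $J=\lfloor cb^{-(n-1)/2}\rfloor$ with $c$ small, some $y^\star$ survives all rounds.

Apply $y^\star/(1-\mathrm e^{-1})$ on $[0,1)$ and $y^\star$ afterwards. Then $\|y\|\le1$ while $\zeta=2p$ on $[0,1]$, and $y=y^\star$ from time $1$ on. This input keeps $x\in\mathcal C$ through all rounds, so $N^\star\le2$. ∎

## VI. Conclusions

We have compared safe event-triggered controllers with the best schedule in hindsight, for Hurwitz linear systems with the strong ISSf barrier property. Enlarging the safe set, which secures a MIET in [1], is in general also necessary for a finite competitive ratio. The worst-case ratio has order $\log^2(1/b)$ for concave barrier functions. For fully actuated systems with smooth connected safe sets in dimension $n\ge2$, it has exponent $(n-1)/2$, and a factor $\log(1/b)$ remains between our upper and lower bounds. Closing that gap is left for future work, as are randomized controllers, measurement noise and nonlinear dynamics.

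## References

[1] A. J. Taylor, P. Ong, J. Cortés, and A. D. Ames. Safety-critical event triggered control via input-to-state safe barrier functions. arXiv:2003.06963, 2020.

[2] P. Tabuada. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Trans. Automatic Control*, 52(9), 2007.

[3] S. Kolathaya and A. D. Ames. Input-to-state safety with control barrier functions. *IEEE Control Systems Letters*, 3(1), 2019.

[4] G. Bahati, P. Ong, and A. D. Ames. Sample-and-hold safety with control barrier functions. arXiv:2304.08685, 2023.

[5] J. Breeden, K. Garg, and D. Panagou. Control barrier functions in sampled-data systems. arXiv:2103.03677, 2021.

[6] C. Huang, S. Xu, Z. Wang, S. Lan, W. Li, and Q. Zhu. Opportunistic intermittent control with safety guarantees for autonomous systems. arXiv:2005.03726, 2020.

[7] G. de A. Gleizer and M. Mazo Jr. Computing the sampling performance of event-triggered control. arXiv:2103.00919, 2021.

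[8] D. J. Antunes and J. P. Hespanha. Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate. arXiv:2310.17033, 2023.

[9] D. D. Sleator and R. E. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2), 1985.

[10] K. Yi and Q. Zhang. Multi-dimensional online tracking. *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2009.

[11] C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta, and Y. T. Lee. A nearly-linear bound for chasing nested convex bodies. arXiv:1806.08865, 2018.

[12] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Mathematics*, 10, 1960.

[13] F. Blanchini and S. Miani. Any domain of attraction for a linear constrained system is a tracking domain of attraction. *SIAM J. Control and Optimization*, 38(3), 2000.

[14] J. Lohéac, E. Trélat, and E. Zuazua. Minimal controllability time for finite-dimensional control systems under state constraints. *Automatica*, 96, 2018.

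[15] M. Kneser. Über den Rand von Parallelkörpern. *Mathematische Nachrichten*, 5, 1951.

[16] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approximation Theory*, 10, 1974.
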